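# Smoothed Analysis of Affine-Scaling Trajectories That Start Near the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine-scaling algorithm can be very slow when it starts near the boundary of the feasible set. We give a smoothed analysis of this effect. Take a linear program with $m$ constraints in $d$ variables, whose feasible set lies between balls of radius $1$ and $D$. Add small Gaussian noise of standard deviation $\sigma$ to the right-hand side and the objective, and allow the starting point to be as close as $\epsilon$ to the boundary.

Suppose that the starting point is also perturbed, in a way that leaves it about as close to the boundary as before. Then, with high probability, Dikin's algorithm with a fixed inverse-polynomial step is $\epsilon$-optimal after $\mathrm{poly}(m,D,1/\sigma)\log(1/\epsilon)$ iterations. For any fixed fraction of the step to the boundary, and for all starting points simultaneously, we prove the same bound with an extra factor $m^{O(\sqrt d)}$. For very short steps from the worst starting point, a factor $2^{\Omega(\sqrt d)}$ is necessary.

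Key words: affine-scaling algorithms, smoothed analysis, interior point methods, warm starts, parametric linear programming.

## 1 Introduction.

The convergence of Dikin's affine-scaling algorithm [5] is well understood. It solves nondegenerate problems with any fixed fraction of the step to the boundary [17], and degenerate ones with any fraction up to $2/3$ [15]. Much less is known about the number of iterations, and one obstacle is the starting point.

Megiddo and Shub [10] found continuous trajectories that start near the boundary of a Klee–Minty cube and pass close to all of its vertices. Vanderbei [16] studied Powell's semi-infinite program, whose feasible set is a disk. There the continuous trajectories reach the optimum, yet every step fraction fails from some points near the boundary. He related this to the observed sensitivity of very large problems to the starting point.

Polynomial bounds are known for modified methods that need a suitably centered start [11], [13]. For the simplex method, Spielman and Teng [14] showed that a small random perturbation makes the shadow-vertex rule polynomial. Sharper bounds are in [3], and perturbations of the right-hand side are treated in [8] and [2]. The smoothed analysis of interior-point methods in [6] concerns path-following algorithms that are already polynomial. Allamigeon et al. [1] bound the iterations of a specially designed path-following method in terms of shadow-vertex paths. We know of no earlier smoothed bound for affine scaling.

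In this paper, we prove such bounds, with logarithmic dependence on the initial distance to the boundary. The problem is

$$\begin{array}{rl}\text{Maximize} & f(x)=c^Tx\\ \text{subject to} & a_i^Tx\le b_i,\quad 1\le i\le m,\end{array}\tag{1.1}$$

where $x\in\mathbb R^d$ and $m>d\ge2$. The feasible set $P$ is bounded and has an interior. Let $A$ have rows $a_i^T$, let $w=b-Ax$ be the vector of slacks, and put $W=\mathrm{diag}(w)$. One iteration is

$$x^+=x+t\,\Delta x,\qquad \Delta x=H^{-1}c,\qquad H=A^TW^{-2}A.$$

Put $q=W^{-1}A\Delta x$ and $p=tq$, so that $w_i^+=w_i(1-p_i)$. Given $0<\gamma<1$, we allow any $t>0$ for which

$$\max_i p_i\le\gamma\le\|p\|.\tag{1.2}$$

Equality on the left gives the *long step* of [16], a fraction $\gamma$ of the way to the boundary. Equality on the right gives *Dikin's step*. The resulting sequences are the *discrete trajectories*, and the solutions of $\dot x=\Delta x$ are the *continuous trajectories*. A point is *$\epsilon$-optimal* if its objective value is within $\epsilon$ of the maximum. We always take $\epsilon\le1/2$.

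The random model is as follows. The matrix $A$ is arbitrary, subject to $\|a_i\|\le1$ and to the condition that $\bar P=\{x:Ax\le\mathbf 1\}$ lies in the ball of radius $D$ about the origin. By John's theorem, every full-dimensional polytope takes this form with $D\le d$ after an affine map and a scaling of rows. Neither operation affects the algorithm. Let

$$b=\mathbf 1+\sigma g,\qquad c=\bar c+\sigma g',\qquad \|\bar c\|\le1,\qquad 0<\sigma\le\frac1{6\sqrt m}.\tag{1.3}$$

Here $g$, $g'$, and $g''$ below, are independent standard Gaussian vectors. Let $\mathcal E$ be the event that all three have norm at most $3\sqrt m$. Its probability is at least $1-e^{-m}$.

Ordinary noise added to the starting point would move it away from the boundary, or out of $P$. We use instead the gradient of the logarithmic barrier,

$$y(x)=\sum_i a_i/w_i(x).$$

This map is a diffeomorphism from the interior of $P$ onto $\mathbb R^d$. It carries the continuous trajectories to the lines $y(x(0))+tc$; see [4]. Let $\bar x$ be any point of $\bar P$ whose slacks are at least $\epsilon$, and let $\bar y$ be its barrier gradient in $\bar P$. The *perturbed starting point* $x_0\in P$ is defined by

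$$y(x_0)=\bar y+\sigma(1+\|\bar y\|)g''.\tag{1.4}$$

By Proposition 1 below, on $\mathcal E$ the smallest slacks of $\bar x$ and $x_0$ agree up to a factor polynomial in $mD$. One may think of $x_0$ as a warm start, taken from the central path of an earlier, noisy objective.

For $0<\delta<1$, write $N=mD/(\sigma\delta)$. The letter $C$ denotes an absolute constant that may change from line to line. We shall prove that each of the following holds with probability at least $1-\delta-e^{-m}$.

- From the perturbed starting point, Dikin's algorithm with any $\gamma\le N^{-C}$ is $\epsilon$-optimal within $N^C\log(1/\epsilon)/\gamma$ iterations. The same holds for long steps if $\gamma\le N^{-C}/\log(1/\epsilon)$ and $f(x_0)\ge\min_Pf+\delta$ (Theorem 8).
- For every $\gamma$ and every starting point with slacks at least $\epsilon$, the bound holds with an extra factor $m^{C\sqrt d}(1-\gamma)^{-5}$ (Theorem 9).

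The exponent $\sqrt d$ is sharp, up to a logarithm, in the limit of small $\gamma$ (Theorem 10). We do not obtain a polynomial bound for constant $\gamma$.

In the next section we attach a vertex to each iterate and bound the number of iterations by the number of distinct vertices. Section 3 counts these vertices. The usual shadow bounds do not suffice for this, because the gradients along a discrete trajectory drift away from their line. Section 4 combines the two parts.

## 2 Estimates for the Step Direction

This section is deterministic. We assume that $c\ne0$ and

$$\|a_i\|\le1,\qquad \tfrac12\le b_i\le2,\qquad\|c\|\le2,\qquad \|x\|\le2D\ \text{ on }P,\qquad D\ge1.\tag{2.1}$$

These conditions hold on $\mathcal E$. They imply that slacks are at most $4D$ and that $f$ varies by at most $8D$ on $P$. Put

$$z_i=1/w_i,\qquad Z=\sum_iz_i,\qquad\lambda_i=q_i/w_i,\qquad u=\|q\|,\qquad s=\min(1,\|p\|).$$

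We call $s$ the *size* of the step. By (1.2), $s\ge\gamma$ and

$$\log(Z^+/Z)\le\frac{\max_ip_i}{1-\gamma}\le\frac s{1-\gamma}.\tag{2.2}$$

For $x'\in P$, let

$$\phi_x(x')=\sum_i\frac{w_i(x')}{w_i(x)}=m-y(x)^T(x'-x)\ge0.\tag{2.3}$$

Let $v(x)$ be a vertex minimizing $\phi_x$. It solves the *related problem* of maximizing $y(x)^Tx'$ over $P$, and $\phi_x(v(x))\le\phi_x(x)=m$.

**Proposition 1**

1. *$u=\min\{\|W\lambda'\|:A^T\lambda'=c\}$, the minimum is attained at $\lambda$, and $u\le4D$.*
2. *For $x'\in P$, $f(x')-f(x)=\sum_iq_i\bigl(1-w_i(x')/w_i(x)\bigr)$. This is at most $(m+\phi_x(x'))u$ in absolute value. In particular, $|f(v(x))-f(x)|\le2mu$.*
3. *$\|y\|\le Z\le2m+4D\|y\|$.*
4. *$f^+-f=\|p\|u$ and $f^++u^+\ge f+u$.*
5. *$y^+=y+tc+e$, where $\|e\|\le\sum_i|p_i|\,|z_i^+-z_i|$.*

*Proof.* We have $A^T\lambda=H\Delta x=c$. Since $q=W\lambda$ lies in the range of $W^{-1}A$, it is the shortest solution of $(W^{-1}A)^Tq=c$. Also $c^T\Delta x=u^2$, and the points $x\pm\Delta x/u$ are feasible. This proves Property 1.

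Property 2 follows from $f(x')-f(x)=\lambda^T(w(x)-w(x'))$. Property 3 follows from $\sum b_iz_i=m+y^Tx$. For Property 4, note that $f^+-f=tu^2$, and that $u^+\ge(1-\max p_i)u$ by Property 1. Finally, $z_i^+=z_i+t\lambda_i+p_i(z_i^+-z_i)$, which gives Property 5. □

Call the problem *$\kappa$-regular* if the following hold at every vertex:

- the set $B$ of tight constraints has exactly $d$ elements, and the other slacks are at least $1/\kappa$;
- $\|A_B^{-1}\|\le\kappa$;
- every component of $\lambda^B=A_B^{-T}c$ is at least $1/\kappa$ in absolute value.

Our bounds will involve only $\log\kappa$.

**Proposition 2** *Suppose that the problem is $\kappa$-regular, $\kappa\ge100mD$, and $u\le\kappa^{-7}$. Let $B$ be the tight set of $v(x)$, and put $\mu=\max_{i\in B}|\lambda_i^B|w_i$. Then*

$$\tfrac12\le\lambda_i/\lambda_i^B\le2\quad(i\in B),\qquad |q_j|\le\kappa^5\mu^2\quad(j\notin B),\qquad \mu/2\le u\le\sqrt d\,\mu.$$

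*Moreover, $|\lambda_i|\le4\kappa$ for all $i$.*

*Proof.* Write $v=v(x)$. The function $\phi_x-\phi_x(v)$ is a nonnegative combination of the slacks in $B$. For $i\in B$, follow the edge from $v$ that releases constraint $i$, until its slack equals $\min(w_i,1/\kappa)$. By regularity this point is feasible, and $\phi_x\le m$ there. Property 2 gives

$$|\lambda_i^B|\min(w_i,1/\kappa)\le4mu.$$

Hence $w_i\le\kappa^2u$ for $i\in B$. It follows that $\|x-v\|\le\kappa^4u$, so $w_j\ge1/(2\kappa)$ for $j\notin B$.

Next, $\|\Delta x\|\le\kappa\|A_B\Delta x\|\le\kappa^3u^2$. Thus $|q_j|\le2\kappa^4u^2$ and $|\lambda_j|\le4\kappa^5u^2$ for $j\notin B$. The equation $A^T\lambda=c$ now gives $|\lambda_i-\lambda_i^B|\le\kappa^7u^2$ for $i\in B$. Property 1, applied to $\lambda^B$, gives $u\le\sqrt d\,\mu$. Since $\|\lambda^B\|\le2\kappa$, all the assertions follow. □

**Theorem 3** *Assume (2.1). Let $x_0,\dots,x_n$ be a discrete trajectory such that the slacks of $x_0$ are at least $\epsilon$ and no $x_k$ with $k<n$ is $\epsilon$-optimal. Let $V\ge1$, and suppose that the set*

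$$\{v(x_k):k<n,\ u_k\le D/V\}$$

*has at most $V$ elements. If the problem is $\kappa$-regular with $\kappa\ge\max(V,100mD)$, then*

$$n\gamma\le\sum_{k<n}s_k\le\frac{Cm^3V^2\log(\kappa/\epsilon)}{(1-\gamma)^2}.\tag{2.4}$$

*If also $\|p\|_\infty\le1/2$ at every step, then*

$$\sum_{k<n}\|z(x_{k+1})-z(x_k)\|_1\le CmV\log\kappa\cdot\max_{k\le n}Z_k.\tag{2.5}$$

*Proof.* Put $L=\log\kappa$, $\eta=\kappa^{-7}$ and $\eta'=\kappa^{-9}$. When no visit is in progress, an iterate with $u\le\eta'$ begins a *visit* to $v=v(x)$. The visit lasts as long as $u\le\eta$ and $v(x)=v$. Steps taken from iterates outside all visits are *free*.

*Free steps.* By Property 4, the steps with $u>D/V$ have total size at most $8V$. Every other free step belongs to one of at most $V$ vertices $v$, and satisfies

$$f^+-f\ge su\ge\frac{s}{3m}\bigl(|f-f(v)|+\eta'\bigr).$$

Let $\psi(\tau)=\mathrm{sign}(\tau)\log(1+|\tau|/\eta')$. Such a step increases $\psi(f-f(v))$ by at least $s/(6m)$. This quantity never decreases, and its range has length at most $CL$. Hence the free steps have total size at most $CmVL$.

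*Each vertex is visited at most once.* During a visit, put

$$\alpha=\max\{\lambda_i^Bw_i:\lambda_i^B>0\},\qquad\beta=\max\{|\lambda_i^B|w_i:\lambda_i^B<0\},$$

where an empty maximum is zero. By Proposition 2, the slacks in the first group decrease and those in the second increase. In particular, $\alpha\le2\eta'$ throughout.

Consider the first iterate after the visit. If $u>\eta$ there, Property 1 gives $\beta>\eta/\sqrt d$. Otherwise $u\le\eta$ and the vertex has changed. By the proof of Proposition 2, some slack in $B$ is then at least $1/(2\kappa)$, and again $\beta>\eta/\sqrt d$. In both cases

$$f-f(v)\ge\beta-d\alpha>2m\eta'.$$

By Property 2, no later visit to $v$ can begin. So there are at most $V$ visits.

At the optimal vertex $\beta=0$, so a visit there never ends. Each of its steps multiplies the optimality gap by at most $1-s/(2m)$. The steps before time $n$ therefore have total size at most $1+2m\log(1/\epsilon)$.

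*A visit to a nonoptimal vertex.* Let $\Lambda$ be the maximum of $\log(\kappa Z_k)$ up to the start of the visit to the optimal vertex, or up to $n$ if there is none. Let $Z_{\rm in}$ and $\beta_{\rm in}$ be the values at the start of the present visit. Then $1/\beta_{\rm in}\le\kappa Z_{\rm in}\le e^\Lambda$. The visit has two phases, either of which may be empty. We bound both their size and the growth of $Z$, since that growth lengthens later visits.

In the first phase, $\alpha\ge\beta$. An index $i$ attaining $\alpha$ has $t\alpha/2\le p_i<1$. The step multiplies $\lambda_i^Bw_i$ by at most $e^{-t\alpha/2}$, and before the step this number lies in $[\beta_{\rm in},1]$. Summing over the possible indices gives

$$\sum t\alpha\le2d(1+\Lambda).$$

Since $s\le\sqrt d\,t\alpha$, the phase has total size at most $Cm^2\Lambda$. Moreover,

$$\sum t\le Cd\Lambda\kappa Z_{\rm in},\qquad z_i^+-z_i=\frac{t\lambda_i}{1-p_i}\le\frac{4\kappa t}{1-\gamma}.$$

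So $\log Z$ rises by at most $C(L+\log\Lambda)/(1-\gamma)$ during this phase.

In the second phase, $\beta>\alpha$. Let $\beta_*$ be the first value of $\beta$ in the phase, and put $r=\beta/\beta_*$ and $\theta=t\beta/2$. Then

$$\beta^+\ge\beta(1+\theta),\qquad s\le\min(1,2\sqrt d\,\theta)\le C\sqrt d\log(1+\theta).$$

Discard the last step, whose size is at most one. Through the remaining steps $\beta\le2\eta$ and $0\le\log r\le\Lambda$. Hence the phase has total size at most $C\sqrt d\,\Lambda$. Since $\alpha\le\beta_*$, Proposition 2 gives

$$\max_ip_i\le\min(1,4\theta/r)+2\kappa^5\theta\beta.$$

The last terms sum to at most one, because $\sum\theta\beta\le2\eta$. If $\theta\le\sqrt r$, then

$$r^{-1/2}-(r^+)^{-1/2}\ge\frac{\min(\theta,1)}{4\sqrt r}\ge\frac{\theta}{4r},$$

so these steps contribute at most $16$ to the sum of the first terms. If $\theta>\sqrt r$, then $r^+\ge\max(2r,r^{3/2})$, which can happen at most $C\log\Lambda$ times. By (2.2), $\log Z$ rises by at most $C\log\Lambda/(1-\gamma)$ during this phase.

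*Summation.* Adding the increases over the free steps and the visits, we get

$$\Lambda\le\log(\kappa m/\epsilon)+X(mL+\log\Lambda),\qquad X=\frac{CV}{1-\gamma}.$$

Since $X\log\Lambda\le\Lambda/2+X\log(2X)$ and $V\le\kappa$, this yields

$$\Lambda\le C\log(1/\epsilon)+\frac{CmVL}{(1-\gamma)^2}.$$

The total size is at most $CmVL+Cm^2V\Lambda+Cm\log(1/\epsilon)$, which proves (2.4).

For (2.5), note that a free step has $\|z^+-z\|_1\le2sZ$. During a visit, the $z_i$ with $i\in B$ are monotone, so together they contribute at most $2\max Z_k$. Each step of the visit changes one of the numbers $|\lambda_i^B|w_i$ by at least $t\mu^2/2$. These numbers are monotone and stay in $[0,4\eta]$, so $\sum t\mu^2\le8d\eta$. By Proposition 2, the quantities $\max_{j\notin B}|p_j|$ sum to at most one. The coordinates outside $B$ therefore contribute at most $2\max Z_k$ per visit. □

## 3 Vertices of the Related Problem

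We return to the model (1.3). Almost surely, no linearly dependent set of constraints can be tight at one point, so $P$ is simple.

**Proposition 4** *Outside an event of probability $\delta/2$, the problem is $N^{Cd}$-regular whenever $\mathcal E$ holds.*

*Proof.* Fix a nonsingular $A_B$. Each slack $b_j-a_j^TA_B^{-1}b_B$ with $j\notin B$ is Gaussian with standard deviation at least $\sigma$. So is each $\lambda_i^B$, because the columns of $A_B^{-1}$ have norm at least one. There are at most $m^{d+1}$ such numbers. With probability at least $1-\delta/2$, all of them exceed $\rho=\sigma\delta/(2m^{d+1})$ in absolute value.

At a vertex, the $i$th column of $-A_B^{-1}$ is an edge vector divided by the slack of constraint $i$ at the other end. Its norm is therefore at most $4D/\rho$. □

### 3.1 Objectives Near a Segment

A shadow bound counts the vertices that are optimal for the objectives on a segment. We need to count them for all objectives in a tube around the segment. The device of enlarging a face by relaxing the other constraints comes from [8].

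**Theorem 5** *Let $c_0=\bar c_0+\sigma g''$ with $\|\bar c_0\|\le1$, and put $h=\sigma^2/(4m^3D)$. Let $V_h$ be the number of vertices that are optimal for some objective within distance $h$ of the segment $[c_0,c]$. Then $\mathbf E[V_h\mathbf 1_{\mathcal E}]\le C/h$.*

*Proof.* Fix $\theta\in[0,1]$ and put $Y=(1-\theta)c_0+\theta c$. This is a spherical Gaussian vector, independent of $b$, with variance at least $\sigma^2/2$. On $\mathcal E$ we have $\|Y-\mathbf EY\|\le3\sigma\sqrt m$.

For a set $I$ of $d-k$ linearly independent rows, let $K_I$ be the cone they generate. Let $F_I$ be the face of $P$, possibly empty, on which they are tight. Let $U_I$ be the closed unit ball of the $k$-dimensional space $\ker A_I$. Call $I$ *close* if

$$F_I\ne\emptyset\quad\text{and}\quad Y\in K_I+2hU_I.$$

Suppose that the normal cone of a vertex is within $2h$ of $Y$. Its nearest point to $Y$ lies in the relative interior of one of its faces $K_I$, and the difference lies in $\ker A_I$. So the vertex belongs to $F_I$ for a close set $I$. Each such $F_I$ has at most $m^k$ vertices.

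Put $\rho=\sigma/m$ and $\tau=\sigma/(mD)$. Let $G_I$ be the event that all $b_i\le2$ and $F_I$ contains a $k$-dimensional ball of radius $\rho$. If $F_I\neq\emptyset$ and $\|g\|\le3\sqrt m$, then increasing every $b_j$, $j\notin I$, by $\rho$ produces $G_I$. This translation has norm at most $\sigma/\sqrt m$, so it changes the density of $b$ by a bounded factor. Hence

$$\Pr\bigl(F_I\ne\emptyset,\ \|g\|\le3\sqrt m\bigr)\le C\Pr(G_I).\tag{3.1}$$

Now fix $b$ in $G_I$, and let $x_I$ be the center of such a ball. The map

$$y'+2h\xi\longmapsto y'+\tau(x_I+\rho\xi),\qquad y'\in K_I,\ \xi\in U_I,$$

sends $K_I+2hU_I$ injectively into $K_I+\tau F_I$. Its Jacobian is $(\tau\rho/2h)^k=(2m)^k$. It moves points by at most $3\sigma/m$, so it changes the density of $Y$ by a bounded factor on $\{\|Y-\mathbf EY\|\le3\sigma\sqrt m\}$. Together with (3.1) and independence, this gives

$$\Pr(\mathcal E,\ I\text{ is close})\le C(2m)^{-k}\Pr\bigl(G_I,\ Y\in K_I+\tau\,\mathrm{relint}\,F_I\bigr).$$

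The events on the right are almost surely disjoint for different $I$. Indeed, each says that the nearest point of $P$ to $Y/\tau$ has tight set exactly $I$. Counting only outcomes in $\mathcal E$, the expected number of normal cones of vertices within $2h$ of $Y$ is therefore at most

$$C\sum_{k\ge0}m^k(2m)^{-k}\le C.$$

On $\mathcal E$ the segment has length at most $3$. Summing over $\lceil3/h\rceil+1$ equally spaced values of $\theta$ completes the proof. □

### 3.2 Vertices Near a Level Set

With long steps, the gradients need not stay in a tube. We use instead the fact that a large connected set of vertices spans many directions, and a random objective is unlikely to be nearly constant in all of them. Arguments of this kind appear in the smoothed analysis of local search [7].

**Proposition 6** *There are numbers $M\le m^{C\sqrt d}$ and $\Delta\in[\sigma^2\delta^2m^{-C\sqrt d},1]$ with the following property. Outside an event of probability $\delta/2$, every connected set of vertices on which $f$ varies by at most $\Delta$ has at most $M$ elements.*

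*Proof.* Put $k=\lceil\sqrt d\,\rceil$, $\eta=\sigma\delta m^{-k-1}/4$ and $M=(5m^2)^k$. Given $b_B$, the other slacks at the basic solution of $B$ are independent. So the probability that some vertex has $k$ nonzero slacks of size at most $2\eta$ is at most

$$m^{d+k}(2\eta/\sigma)^k\le(\delta/2)^k\le\delta/4.$$

Fix $b$ for which there is no such vertex.

We claim that at most $M$ vertices lie within $\eta$ of any affine subspace of dimension at most $k$. Let $v$ be such a vertex and $x'$ its projection on the subspace. The set $J=\{i:|w_i(x')|\le\eta\}$ contains the tight set of $v$ and has fewer than $d+k$ elements. Thus each $J$ accounts for at most $m^k$ vertices. Also, $J$ is determined by the face containing $x'$ in an arrangement of at most $2m$ hyperplanes in the subspace. There are at most $(4m+1)^k$ faces, and the claim follows.

Call $v_0,\dots,v_k$ a *chain* if each $v_j$, $j\ge1$, is farther than $\eta$ from the affine hull of its predecessors, but is adjacent to a vertex within $\eta$ of that hull. By the claim, there are at most $m^d(dM)^k$ chains. Every connected set of more than $M$ vertices contains one, since at each stage some edge of the set leaves the $\eta$-neighborhood of the hull.

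Along a chain, $c^T(v_j-v_0)$ has conditional standard deviation at least $\sigma\eta$, given the earlier differences. So all $k$ differences are at most $\Delta$ in absolute value with probability at most $(\Delta/\sigma\eta)^k$. Take $\Delta=\sigma\eta\delta/(2m^kdM)$. The union bound over chains is then at most $\delta/4$. □

## 4 Affine-Scaling Trajectories

### 4.1 Continuous Trajectories

The *length* of a continuous trajectory is $\int\|q\|\,dt$, its length in the metric defined by $H$. For these trajectories there is a direct argument, and $\bar y$ need not be perturbed.

**Theorem 7** *In the model (1.3), fix $\bar y$ with $\|\bar y\|\le m/\epsilon$. Let $\ell$ be the length of the continuous trajectory from the point with $y(x)=\bar y$ to its first $\epsilon$-optimal point. Then*

$$\mathbf E[\ell\,\mathbf 1_{\mathcal E}]\le\frac{CmdD}{\sigma^2}\log^2\frac{mD}\epsilon.$$

*Proof.* Along the trajectory, $y=\bar y+tc$. Applying (2.3) to the optimal vertex shows that $x(T)$ is $\epsilon$-optimal for $T=(m+4D\|\bar y\|)/\epsilon$. For $t\le T$, Property 3 confines each $\log w_i$ to a fixed interval of length $C\log(mD/\epsilon)$.

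Regard $x$ as a function of $(y,b)$. Differentiating $y=\sum a_i/w_i$ gives

$$\frac{\partial x}{\partial y}=H^{-1},\qquad\frac{\partial x}{\partial b_i}=\frac{H^{-1}a_i}{w_i^2}.$$

Put

$$R_i=\Bigl(1-\frac{a_i^TH^{-1}a_i}{w_i^2}\Bigr)H^{-1}+\frac{H^{-1}a_ia_i^TH^{-1}}{w_i^2}.$$

This matrix is positive semidefinite, and $R_ia_i=H^{-1}a_i$. Its $j$th diagonal entry, divided by $w_i$, is the Jacobian

$$J_{ij}=\frac{\partial(x_j,\log w_i)}{\partial(y_j,b_i)}.$$

Hence

$$|q_i|=\frac{|c^TR_ia_i|}{w_i}\le\frac{2\,\mathrm{tr}\,R_i}{w_i}=2\sum_jJ_{ij}.$$

With the other coordinates of $y$ and $b$ fixed, the map $(y_j,b_i)\mapsto(x_j,\log w_i)$ is injective. Indeed, given $x_j$ and the number $w_i$, the remaining coordinates of $x$ maximize

$$(y-a_i/w_i)^Tx+\sum_{l\ne i}\log w_l(x).$$

This function is strictly concave, because $P$ is bounded and so the rows other than $a_i$ span $\mathbb R^d$. The maximizer does not depend on $y_j$. Thus $x$ is determined, and with it $y_j$ and $b_i$.

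At time $t$, the pair $(y_j,b_i)$ has density at most $1/(\sigma^2t)$. A change of variables bounds $\mathbf E[J_{ij}\mathbf 1_{\mathcal E}]$ by this density times the area of the image, which is at most $CD\log(mD/\epsilon)$. Therefore

$$\mathbf E[\|q\|\mathbf 1_{\mathcal E}]\le\frac{CmdD\log(mD/\epsilon)}{\sigma^2t}.$$

Integrate over $1\le t\le T$, and use $\|q\|\le4D$ for $t\le1$. □

### 4.2 Discrete Trajectories

**Theorem 8** *In the model (1.3), let $x_0$ be the perturbed starting point (1.4). With probability at least $1-\delta-e^{-m}$, every discrete trajectory from $x_0$ that satisfies one of the conditions below is $\epsilon$-optimal within $N^C\log(1/\epsilon)/\gamma$ iterations.*

*(a) $\gamma\le N^{-C}$, and $\|p\|_\infty\le\gamma$ at every step. This includes Dikin's steps.*

*(b) $\gamma\le N^{-C}/\log(1/\epsilon)$, and $f(x_0)\ge\min_Pf+\delta$. This includes long steps.*

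*Proof.* Put $T_0=1+\|\bar y\|$ and $c_0=\bar y/T_0+\sigma g''$. By Proposition 4, Theorem 5 and Markov's inequality, the following all hold with the stated probability: $\mathcal E$ occurs, $V_h\le V=C/(h\delta)$, and the problem is $\kappa$-regular with $\kappa=N^{Cd}\ge\max(V,100mD)$. By Property 3, the slacks of $x_0$ are at least $\epsilon/(14mD)$. We use this number in place of $\epsilon$ in Theorem 3.

Let $T_k=T_0+\sum_{j<k}t_j$ and $E_k=\sum_{j<k}e_j$. By Property 5,

$$y(x_k)=T_0c_0+(T_k-T_0)c+E_k.$$

We show by induction that $\|E_k\|\le hT_k$ until an $\epsilon$-optimal point is reached.

Suppose that this holds for $k<n$, and that none of these iterates is $\epsilon$-optimal. Then each $y(x_k)/T_k$ is within $h$ of $[c_0,c]$. So at most $V$ vertices $v(x_k)$ occur, and Theorem 3 gives

$$n\gamma\le\sum_{k<n}s_k\le N^{C_1}\log(1/\epsilon)\tag{4.1}$$

for an absolute constant $C_1$. Property 3 gives $Z_k\le10mDT_k$ for $k<n$, and $Z_n\le2Z_{n-1}$. Thus $\max_{k\le n}Z_k\le20mDT_n$.

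In case (a), Property 5 and (2.5) give

$$\|E_n\|\le\gamma\sum_{k<n}\|z(x_{k+1})-z(x_k)\|_1\le\gamma N^{C_2}T_n,$$

with $C_2$ absolute. This is at most $hT_n$ if the constant in (a) is large enough.

In case (b), a single step may multiply a slack by a very large factor, so we need a further estimate. Let $x^-$ minimize $f$ on $P$, and put $x'=(1-\delta/4D)x^-$. Its slacks $w_i'$ lie in $[\delta/8D,4D]$, and $f(x')\le f(x)$ at every iterate $x$. By Property 2,

$$\sum_ip_iz_iw_i'\ge\sum_ip_i\ge-Z\|x^+-x\|\ge-4\gamma DZ.$$

The last inequality holds because a step covers at most a fraction $\gamma$ of a chord of $P$. The positive terms on the left sum to at most $4\gamma DZ$. So the negative terms sum to at least $-8\gamma DZ$, and

$$\sum_iz_i|p_i|\le65\gamma ZD^2/\delta.$$

Since $|p_i|/(1-p_i)\le2s$, Property 5 now gives $\|e\|\le130\gamma sZD^2/\delta$. By (4.1),

$$\|E_n\|\le\gamma N^{C_3}\log(1/\epsilon)\,T_n,$$

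with $C_3$ absolute. This is at most $hT_n$ if the constant in (b) is large enough.

The induction is complete, and (4.1) bounds the number of iterations. □

In case (a) the permitted step does not depend on $\epsilon$. One fixed step length thus serves for starting points arbitrarily near the boundary. We next remove all restrictions on the step fraction and on how the starting point is chosen.

**Theorem 9** *In the model (1.3), the following holds with probability at least $1-\delta-e^{-m}$. For every $\gamma\in(0,1)$, every $\epsilon\le1/2$, and every starting point in $P$ with slacks at least $\epsilon$, each discrete trajectory is $\epsilon$-optimal within*

$$\frac{N^Cm^{C\sqrt d}\log(1/\epsilon)}{\gamma(1-\gamma)^5}$$

*iterations.*

*Proof.* Assume $\mathcal E$ and the conclusions of Propositions 4 and 6. Take a finite part of a trajectory. Let $S_k$ be the set of vertices at which $\phi_{x_k}\le m/(1-\gamma)$. This set is connected, since from each of its members an edge path descends to the face that minimizes $\phi_{x_k}$. It contains $v(x_k)$. For $k\ge1$ it also contains $v(x_{k-1})$, because $w(x_k)\ge(1-\gamma)w(x_{k-1})$.

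Put $\Delta'=(1-\gamma)\Delta/(9m)$, and fix an interval of length $\Delta'$. Let $k_1$ and $k_2$ be the first and last indices for which $u_k\le\Delta'$ and $f(x_k)$ lies in this interval. Since $f+u$ never decreases, $u_k\le2\Delta'$ for all $k_1\le k\le k_2$. By Property 2,

$$|f(v)-f(x_k)|\le\frac{4m\Delta'}{1-\gamma}\qquad(v\in S_k).$$

The union of $S_{k_1},\dots,S_{k_2}$ is therefore a connected set on which $f$ varies by at most $\Delta$. It has at most $M$ elements.

At most $9D/\Delta'$ intervals cover the range of $f$. So the hypothesis of Theorem 3 holds with

$$V=\frac{9MD}{\Delta'}\le\frac{N^Cm^{C\sqrt d}}{1-\gamma}.$$

Apply (2.4) with $\kappa=\max(V,N^{Cd})$. □

The last theorem shows that the exponent $\sqrt d$ cannot be lowered by more than a logarithmic factor. It also shows that the starting point in Theorem 8 cannot be chosen freely after the noise is known. The example uses a Klee–Minty cube [9] and a parametric objective that visits all its vertices, as in [12]. Additional variables cancel the noise.

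**Theorem 10** *Let $r$ be large, $d=5r^2+r$, $m=2d$ and $\sigma\le d^{-2}$. There is an instance of (1.3) with $D\le C\sqrt d$ and the following property. For every outcome in $\mathcal E$, some starting point with slacks at least $\epsilon=8^{-r}$ needs at least $2^{r-1}/\gamma$ iterations to become $\epsilon$-optimal, for all sufficiently small $\gamma$.*

*Proof.* Use variables $\xi_j$ and $\zeta_{jl}$, where $1\le j\le r$ and $1\le l\le5r$. Put $\xi_0=0$, $\theta_l=\frac14(\frac23)^l$ and $\nu=d^{-1/2}$. The unperturbed problem is

$$\begin{array}{rl}\text{Maximize}&\nu\bigl(\sum\zeta_{jl}-\frac14\sum\xi_j\bigr)\\ \text{subject to}&\pm\xi_j+\xi_{j-1}/3\le1,\qquad-\zeta_{jl}\le1,\qquad\zeta_{jl}-\theta_l\xi_j\le1.\end{array}$$

With $x=2(\xi,\zeta)$ it has the required normalization. On $\mathcal E$, the right-hand sides change by $o(1)$ and the objective coefficients by $o(\nu)$. Since $|\xi_j|\le3/2+o(1)$, each variable has a nonempty range given the earlier ones. So every choice of one tight constraint per variable gives a vertex.

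Fix $\zeta_{jl}$ at its upper bound for $l$ in a set $I_j$, and at its lower bound otherwise. On this face the coefficient of $\xi_j$ in $f$ is

$$\nu\Bigl(-\tfrac14+o(1)+\sum_{l\in I_j}(1+o(1))\theta_l\Bigr).$$

The available summands decrease, each is at most twice the next, and their total is $1/2+o(1)$. Their subset sums therefore leave no gap larger than the smallest summand, which is $o(6^{-r})$. Choose the sets $I_j$ so that, on the face, the coefficients of $8f/\nu$ agree with those of $\xi_r$ to within $o(6^{-r})$.

For $t\in[-1,1]$, put $\omega_r=t$ and $\omega_j=1-2|\omega_{j+1}|$ for $j<r$. Comparing coefficients shows that

$$\sum_{j<r}6^{j-r}\xi_j+t\xi_r=\sum_{j\le r}6^{j-r}|\omega_j|\bigl(\mathrm{sign}(\omega_j)\,\xi_j+\xi_{j-1}/3\bigr).\tag{4.2}$$

Let $t_1<\dots<t_{2^r}$ be the odd multiples of $2^{-r}$ in $[-1,1]$. At these values $\omega_j$ is an odd multiple of $2^{-j}$, so every multiplier in (4.2) is at least $3\cdot6^{-r}$. Along this sequence, $\omega_1$ changes sign $2^{r-1}$ times.

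Let $Y(t)$ be the linear function obtained by adding $\sum_{j<r}6^{j-r}\xi_j+8tf/\nu$ to ten times the sum of the rows that define the face. At $t=t_i$, it is a combination of the rows tight at a vertex $v_i$. The rows of the face have multipliers at least one. The other multipliers differ from those in (4.2) by $o(6^{-r})$. So all multipliers are at least $6^{-r}$.

Start at the point with $y(x)=7^rY(t_1)$. By Property 3, its slacks are at least $8^{-r}$. The continuous trajectory passes through each point with $y(x)=7^rY(t_i)$. There (2.3) gives $Y(t_i)^T(v_i-x)\le m7^{-r}$, so every constraint tight at $v_i$ has slack at most $m(6/7)^r=o(1)$.

The two slacks belonging to $\xi_1$ sum to $2+o(1)$. At each sign change of $\omega_1$, one of them therefore falls from nearly $2$ to nearly $0$. At the last of these points some $\zeta_{jl}$ is still near its lower bound, so the optimality gap is at least $\nu/2$ throughout.

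As $\gamma\to0$, the discrete trajectories are Euler polygons with vanishing step, and they converge uniformly to this compact arc. A step multiplies each slack by at least $1-\gamma$. Hence, for small $\gamma$, each of the $2^{r-1}$ sign changes takes at least $1/\gamma$ steps. □

**Remarks:** (1) Theorem 3 uses no randomness. Consider the regular $m$-gon by which Powell's disk is approximated in [16], with $m$ not a multiple of $4$. It is $Cm^2$-regular and has $m$ vertices. So for each fixed $\gamma$, the algorithm is $\epsilon$-optimal after $O(m^5\log(m/\epsilon))$ iterations from any point with slacks at least $\epsilon$. The failure in the semi-infinite limit thus corresponds to at most a polynomial delay on these approximating problems.

(2) We have not optimized the exponents of $N$. The main question left open is whether Theorem 8 holds for a constant step fraction such as $\gamma=2/3$. In that range we have only the subexponential bound of Theorem 9, and Theorem 10 gives no lower bound.

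## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh. Interior point methods are not worse than simplex. arXiv:2206.08810.

[2] E. Bach, A.E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613.

[3] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197.

[4] D.A. Bayer and J.C. Lagarias. The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories. *Trans. Amer. Math. Soc.*, 314:527–581, 1989.

[5] I.I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8:674–675, 1967.

[6] J. Dunagan, D.A. Spielman, and S.-H. Teng. Smoothed analysis of Renegar's condition number for linear programming. arXiv:cs/0302011.

[7] M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms*, 13(2), 2017.

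[8] J.A. Kelner and D.A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *Proc. 38th ACM Symposium on Theory of Computing*, 51–60, 2006.

[9] V. Klee and G.J. Minty. How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press, 1972.

[10] N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. *Math. Oper. Res.*, 14:97–146, 1989.

[11] R.D.C. Monteiro, I. Adler, and M.G.C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.*, 15:191–214, 1990.

[12] K.G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

[13] J. Renegar and M. Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734.

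[14] D.A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.

[15] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.*, 5:525–551, 1995.

[16] R.J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Math. Oper. Res.*, 20:163–174, 1995.

[17] R.J. Vanderbei, M.S. Meketon, and B.A. Freedman. A modification of Karmarkar's linear programming algorithm. *Algorithmica*, 1:395–407, 1986.
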